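# Privately Learning Mixtures of Axis-Aligned Gaussians in Quasi-Polynomial Time with Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational cost of learning Gaussian mixtures under approximate differential privacy. We prove that a mixture of $k$ axis-aligned Gaussians in $\mathbb R^d$ can be learned to total variation distance $\alpha$, under $(\varepsilon,\delta)$-differential privacy, from $\mathrm{poly}(k,d,1/\alpha)\cdot\log(2/\delta)/\varepsilon$ samples and in time quasi-polynomial in $kd/\alpha$. The weights, means and variances are arbitrary. To our knowledge, no such learner was known even without privacy, and even when all variances lie between two constants. A reduction from sparse noisy parity indicates that polynomial time is not achievable.

The main tool is a new way of using high-order moments with few samples. We learn a norm, built from sum-of-squares relaxations, in which empirical moment tensors converge quickly. Moments of order $p$ improve this norm enough to make moments of order $2p$ usable. Iterating gives a list-decoder for the components, and a convex program turns the list into a density.

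## 1 Introduction

A distribution learner spends two resources: samples and time. For mixtures of Gaussians under differential privacy [DMNS06], much is now known about the first.

Aden-Ali, Ashtiani and Liaw [AAL21] showed that $\widetilde O(k^2d\log^{3/2}(1/\delta)/\alpha^2\varepsilon)$ samples suffice for mixtures of $k$ unbounded axis-aligned Gaussians. Polynomial bounds for general covariances followed [AAL24, AMN24]. Recently, Afzali et al. [AAB+26] showed that every learnable class of distributions is privately learnable.

Time is much less well understood. The learner of [AAL21] selects among $\exp(\widetilde O(kd))$ candidates, and the difficulty is present even without privacy. The algorithm of Feldman, O'Donnell and Servedio [FOS06] for axis-aligned Gaussians is polynomial only for constant $k$, as are those for general Gaussians [MV10, BDJ+22].

Faster algorithms are known in two restricted cases.

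- **A common known covariance.** Work of Diakonikolas and Kane [DK20, DK24] and of Liu and Li [LL22] led to a polynomial-time learner by Do and Dao [DD26].
- **Well-conditioned mixtures.** Suppose that all covariance eigenvalues are within a factor $\kappa$ of each other and all weights are at least $w$. Chen and Kalavasis [CK26] give a learner whose running time and sample size are both $\mathrm{poly}(d)^{\kappa\log(1/\alpha)+\kappa^3\log^2(1/w)}$.

For axis-aligned Gaussians this leaves two questions. Can the whole class be learned in less than exponential time? Can this be done while keeping the number of samples polynomial? The second question is especially relevant to privacy, where every sample is a person.

### 1.1 Main Results

We answer both questions positively.

**Theorem 1.1 (Informal).** *Mixtures of $k$ axis-aligned Gaussians in $\mathbb R^d$ can be learned to total variation distance $\alpha$, with probability $1-\beta$ and under $(\varepsilon,\delta)$-differential privacy, using*
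$$n=\left(\frac{kd}{\alpha}\right)^{O(1)}\frac{\log(2/\delta)\log(2/\beta)}{\varepsilon}$$
*samples and time $\mathrm{poly}(n)\cdot\exp(\mathrm{polylog}(kd/\alpha))$.*

Theorem 6.1 is the formal version. We assume no separation, no lower bound on the weights, and no bound on the means or variances. The learner is improper: it outputs a density that can be sampled, and evaluated up to a normalizing constant in $[1-\alpha,1+\alpha]$. The exponents are large and we have not optimized them.

The core of the proof does not use Gaussianity.

**Theorem 1.2 (Informal).** *Consider a mixture of $k$ arbitrary product distributions on $[-1,1]^d$. From $\mathrm{poly}(kd/w)$ samples, one can compute in quasi-polynomial time a list that contains the mean of every component of weight at least $w$, up to Euclidean error $1/\mathrm{polylog}(kd/w)$.*

This follows from Theorem 5.1 by enumerating its trusted samples. When the other components are replaced by arbitrary outliers, known list-decoders need superpolynomially many samples even for polylogarithmic error [DKS18, KSS18]. There is statistical query evidence that this is necessary [DKS18].

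**Comparison with a known covariance.** One might hope to match the polynomial running time of [DD26]. Unknown variances appear to rule this out.

**Proposition 1.3 (Informal version of Proposition B.1).** *A learner with running time $(kd/\alpha)^{o(\log(kd/\alpha))}$ would detect noisy parities of $\log d$ out of $d$ bits in time $d^{o(\log d)}$. This holds even if all variances lie in $[1/2,1]$.*

The best known algorithms for that problem take time $d^{\Omega(\log d)}$; see [Val15].

### 1.2 Techniques

As in [AAL21], we first list-decode the components and then assemble a mixture. The main work is in the first step.

**Learning a norm.** Locating one component among $k$ calls for moments of order $p\approx\log k/\log\log k$. Estimating such a tensor in Euclidean norm takes $d^{\Omega(p)}$ samples.

With a known covariance, [LL22, DK24] avoid this cost by compressing the positive semidefinite, rank-$k$ moment matrices of the means. With unknown variances, we have unbiased estimates only for entries with distinct indices. Those entries alone form a matrix that need not have low rank or be positive semidefinite.

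Instead, we maintain a *dictionary* of pseudo-moment tensors, which defines a norm on vectors. We extend this norm to tensors in a way that keeps it computable and keeps sampling noise small (Section 3). If a direction $g$ has dual norm $K^{O(1/p)}$, where $K=\mathrm{poly}(kd/\alpha)$, then $K^{O(1)}$ samples determine the order-$p$ moment along $g$.

**Doubling the order.** Suppose that the target mean is close to a vector of dual norm $K^{93/p}$. We filter the data so that its order-$p$ moment tensor is close, in our norm, to a tensor of polynomial Euclidean norm. Filtering also prevents the other components from cancelling the contribution of the target.

Projecting this tensor onto the set of pseudo-moment tensors gives a new dictionary element. After polynomially many rounds, the target mean is close to a vector of dual norm $K^{46/p}=K^{92/(2p)}$. We can then double $p$ (Section 5).

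**Fitting a density.** The result is a decomposition of the error in the target's parameters, in which pieces of larger dual norm have smaller Euclidean length. This lets us approximate the component by a known Gaussian times a polynomial of small dual norm (Section 6). Such functions can be fitted by convex programming with polynomially many samples. Privacy is added by a black-box reduction (Section 4).

### 1.3 Open Problems

Our running time and the lower bound differ in the power of the logarithm. We expect the lower bound to be the truth.

**Conjecture 1.4 (Informal).** *Theorem 1.1 holds with running time $\mathrm{poly}(n)\cdot(kd/\alpha)^{O(\log(k/\alpha))}$.*

It is also open whether a subexponential-time learner can approach the non-private optimum of $\widetilde\Theta(kd/\alpha^2)$ samples [ABH+20]. Finally, we do not know whether Theorem 1.1 extends to mixtures of arbitrarily biased product distributions on $\{0,1\}^d$.

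### 1.4 Additional Related Work

Several ingredients are adapted from earlier work.

- Guessing a few samples from one component is used in sample compression [ABH+20]. It connects list-decoding with the semi-verified model [CSV17].
- Filtering with high-degree polynomials and their multilinear forms comes from [DKS18].
- Sum-of-squares methods were applied to mixtures in [HL18, KSS18]. Our projection step is related to the minimum-norm pseudo-distributions of [KKK19, RY20]. Rademacher bounds for relaxed tensor norms appear in [BM16].
- We use sos-convexity [HN10] and a variant of Lasserre's Jensen inequality [Las09].
- Chen and Kalavasis [CK26] approximate the square root of a density ratio by a polynomial and then fit by likelihood. We do the same. What is new in that step is the norm bound on the polynomial, which makes the sample size polynomial.
- The privacy step is a form of subsample-and-aggregate [NRS07], in the spirit of the general reduction of [AAB+26]. We prove it to keep track of running time, and do not regard it as the contribution. For parameter estimation of separated mixtures, an efficient reduction was given in [AAL23].

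## 2 Preliminaries

We write $x\circ y$ for the entrywise product, and $\|\cdot\|_2$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor. For a tensor $T$ of order $p$, let $T(g)=\langle T,g^{\otimes p}\rangle$. Let $T[y]$ be the contraction of the first slot of $T$ with $y$.

Throughout, $K\ge\max(k,2d)$ is an integer larger than a suitable absolute constant. We set
$$L=\ln K,\qquad \Gamma_p=K^{1/p}.$$
Let $P$ be the largest power of two with $\Gamma_P\ge L^{100}$. The *scales* are $1,2,4,\dots,P$. We will use
$$\Gamma_{p/2}=\Gamma_p^2,\qquad \Gamma_P<L^{200},\qquad 2P+4\le L,\qquad (2L)^P\le K^{1/50}.$$

*Quasi-polynomial* means $\exp(L^{O(1)})$, and *negligible* means $e^{-\Omega(L^2)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability. Union bounds over $K^{O(1)}$ such events are left implicit.

We count real arithmetic operations, evaluations of elementary functions, and draws of uniform or Gaussian variables. Our convex programs have quasi-polynomial dimension and aspect ratio. The ellipsoid method [GLS88] therefore finds feasible solutions with negligible error in quasi-polynomial time. Every use of optimality below has slack $K^{-O(1)}$, so we describe the solutions as exact.

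### 2.1 Distribution Learning

Let $k\text{-mix}(\mathcal G^d)$ be the class of mixtures of $k$ Gaussians on $\mathbb R^d$ with positive diagonal covariance matrices.

**Definition 2.1 (Hypothesis).** A *$Z$-hypothesis* is a function $\widehat f\ge0$, given by an evaluation program, together with an explicit finite Gaussian mixture $u$ such that $\widehat f\le Zu$. It is *$\alpha$-accurate* for $f$ if $\|\widehat f-f\|_1\le\alpha$.

If $\widehat f$ is $\alpha$-accurate, then $\widehat f/\int\widehat f$ is within total variation distance $\alpha$ of $f$. Rejection sampling from $u$ draws from this density in at most $Z/(1-\alpha)$ expected trials.

### 2.2 Differential Privacy

**Definition 2.2 ([DMNS06, DKM+06]).** An algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if
$$\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$$
for every event $S$ and all datasets $D,D'$ that differ in one point.

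Post-processing preserves this property. Running $J$ algorithms that are each $(\varepsilon,\delta)$-DP is $(J\varepsilon,J\delta)$-DP.

## 3 Dictionaries and Tensor Norms

In this section we construct the norms in which moments will be estimated. The ambient dimension is $d$ or $2d$; we write $d$.

**Definition 3.1 (Pseudo-moment tensor).** For a scale $p\ge2$, let $\mathcal C_p$ be the set of symmetric tensors of order $p$ whose $d^{p/2}\times d^{p/2}$ flattening is positive semidefinite with trace at most one. For $A\in\mathcal C_p$, let $\|g\|_A=A(g)^{1/p}$.

The set $\mathcal C_p$ is convex and contains $g^{\otimes p}$ for every unit vector $g$.

**Definition 3.2 (Dictionary).** A *dictionary* $\mathcal A$ is a set of $K^{O(1)}$ pseudo-moment tensors, possibly of different orders, that contains $e_ie_i^\top$ for every $i$. We write
$$\|g\|_{\mathcal A}=\max_{A\in\mathcal A}\|g\|_A,\qquad \|z\|^*_{\mathcal A}=\max\{\langle z,g\rangle:\|g\|_{\mathcal A}\le1\}.$$

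We have $\|g\|_\infty\le\|g\|_{\mathcal A}\le\|g\|_2$, and hence $\|z\|_2\le\|z\|_{\mathcal A}^*\le\|z\|_1$. Enlarging the dictionary can only decrease $\|z\|_{\mathcal A}^*$.

**Lemma 3.3.** *For every dictionary $\mathcal A$ and every $0\le D\le16P$, there is a norm $N_D$ on tensors of order $D$, computable in quasi-polynomial time, with the following properties.*

1. *$N_D(y_1\otimes\dots\otimes y_D)=\prod_a\|y_a\|_{\mathcal A}$.*
2. *The dual norm satisfies $N_D^*(z_1\otimes\dots\otimes z_D)\le\prod_a\|z_a\|_{\mathcal A}^*$.*
3. *Let $\Xi_1,\dots,\Xi_n$ be i.i.d. tensors of rank at most one with $N_D(\Xi_i)\le b$. For every $s>0$, with probability at least $1-|\mathcal A|^De^{-s}$,*
$$N_D\Big(\frac1n\sum_i\Xi_i-\mathbf E\,\Xi_1\Big)\le\frac{b\,(2e^D\sqrt P+\sqrt{2s})}{\sqrt n}.$$

We begin with some observations. Each $A\in\mathcal C_p$ defines a linear functional on forms of degree $p$ in a variable $y$, by $\widetilde{\mathbf E}_A\langle B,y^{\otimes p}\rangle=\langle B,A\rangle$. Since the flattening of $A$ is positive semidefinite, we have:

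$(*)$ If $R(x,y)$ is a sum of squares and is homogeneous of degree $p$ in $y$, then $\widetilde{\mathbf E}_AR(x,y)$ is a sum of squares in $x$.

Call a form $G$ *good* if both $G(x)$ and $h^\top\nabla^2G(x)h$ are sums of squares of polynomials in $(x,h)$. Linear substitutions preserve goodness. So does squaring, because
$$h^\top\nabla^2(G^2)h=2G\,h^\top\nabla^2G\,h+2\langle\nabla G,h\rangle^2.$$
A good form of degree $p$ is nonnegative, even and convex. Its $p$th root is the gauge of $\{G\le1\}$, and is therefore a seminorm.

An *atom* of $A\in\mathcal C_p$ is a vector $z=\widetilde{\mathbf E}_A[\langle y,g\rangle^{p-1}y]$, where $\|g\|_A=1$.

**Claim 3.4.** *If $z$ is an atom of $A\in\mathcal C_p$ and $G$ is a good form of degree $p$, then $\widetilde{\mathbf E}_AG(y)\ge G(z)$.*

*Proof.* The polynomial $G(y)-G(x)-\langle\nabla G(x),y-x\rangle$ is a sum of squares. This follows from Taylor's formula with integral remainder, since the sums of squares of a given degree form a closed convex cone.

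Substitute $x=\langle y,g\rangle z$ and apply $\widetilde{\mathbf E}_A$. Since $\widetilde{\mathbf E}_A\langle y,g\rangle^p=1$, we obtain
$$\widetilde{\mathbf E}_AG(y)-G(z)-\langle\nabla G(z),z-z\rangle\ge0.\qquad∎$$

*Proof of Lemma 3.3.*

**Construction.** Assign a tensor $A_a\in\mathcal A$, of order $p_a$, to each slot $a\in[D]$. Relabel the slots so that $p_1\ge\dots\ge p_D$. Let $p_{D+1}=2$, and let $F_{D+1}(\xi)=\xi^2$ on scalars. For a tensor $\Xi$ with slots $a,\dots,D$, define
$$F_a(\Xi)=\widetilde{\mathbf E}_{A_a}\Big[F_{a+1}(\Xi[y])^{p_a/p_{a+1}}\Big].$$

Suppose that $F_{a+1}$ is good. Then so is $G=F_{a+1}^{p_a/p_{a+1}}$, because the exponent is a power of two. Apply $(*)$ to $G(\Xi[y])$, and to the Hessian form of $G$ at $\Xi[y]$ in a direction $H[y]$. This shows that $F_a$ is a good form of degree $p_a$.

Hence $N=F_1^{1/p_1}$ is a seminorm. The case $D=1$ shows that each $\|\cdot\|_A$ is a seminorm. Let $N_D$ be the maximum of $N$ over all $|\mathcal A|^D$ assignments. The coefficients of each $F_1$ can be computed in time $(2d)^{O(DP)}$.

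**Property 1.** By induction, $N(y_1\otimes\dots\otimes y_D)=\prod_a\|y_a\|_{A_a}$. Now maximize over assignments.

**Property 2.** If $z_a$ is an atom of $A_a$, then Claim 3.4 gives $F_a(\Xi)^{1/p_a}\ge F_{a+1}(\Xi[z_a])^{1/p_{a+1}}$. Therefore
$$|\langle\Xi,z_1\otimes\dots\otimes z_D\rangle|\le N_D(\Xi)$$
whenever each $z_a$ is an atom of some member of $\mathcal A$.

The atom associated with $g$ satisfies $\langle z,g\rangle=1$. So the support function of the set of all atoms is at least $\|\cdot\|_{\mathcal A}$, and their closed convex hull contains the dual unit ball. Property 2 follows by multilinearity. Taking the $z_a$ to be basis vectors also shows that $N_D$ is a norm.

**Property 3.** Fix an assignment. For $A\in\mathcal C_p$ and independent uniform signs $\sigma_i$, polarization gives
$$\langle A,y_1\otimes\dots\otimes y_p\rangle=\frac1{p!}\,\mathbf E\Big[\sigma_1\cdots\sigma_p\,A\Big(\sum_i\sigma_iy_i\Big)\Big].$$
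By the triangle inequality and homogeneity, the left side has absolute value at most $e^p\prod_i\|y_i\|_A$.

Unrolling the recursion writes $F_1(\Xi)=\mathcal B(\Xi,\dots,\Xi)$. Here $\mathcal B$ is the $p_1$-linear form that contracts the $a$th slots of its arguments with $A_a^{\otimes p_1/p_a}$, for every $a$. On rank-one arguments, $\mathcal B$ is a product of terms of the kind just bounded. Hence
$$|\mathcal B(\Xi_{i_1},\dots,\Xi_{i_{p_1}})|\le(e^Db)^{p_1}.$$
Every monomial in the signs has nonnegative mean, so
$$\mathbf E_\sigma F_1\Big(\sum_i\sigma_i\Xi_i\Big)\le(e^Db)^{p_1}\,\mathbf E\Big(\sum_i\sigma_i\Big)^{p_1}\le\big(e^Db\sqrt{Pn}\big)^{p_1}.$$

By symmetrization, the deviation of the empirical mean has expected $N$-seminorm at most $2e^Db\sqrt{P/n}$. Changing one sample changes this seminorm by at most $2b/n$. McDiarmid's inequality and a union bound over assignments finish the proof. ∎

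Product noise is small in every dictionary norm, regardless of the dimension.

**Lemma 3.5.** *Let $\xi$ be the average of $r$ independent vectors, each with independent mean-zero coordinates in $[-b,b]$. For a fixed dictionary, $\|\xi\|_{\mathcal A}\le bL^2/\sqrt r$ except with probability $e^{-L^3}$.*

*Proof.* Let $G$ be a standard Gaussian vector and let $A\in\mathcal C_p$. Wick's formula gives $\mathbf E A(G)=(p-1)!!\operatorname{tr}A$, so $\mathbf E\|G\|_A\le\sqrt P$.

In the convex order, a mean-zero variable in $[-b,b]$ is dominated by $b$ times a uniform sign. The latter is dominated by $\mathcal N(0,\pi b^2/2)$. Put $b'=b\sqrt{\pi/(2r)}$ and replace the coordinates one at a time. Gaussian concentration for the $1$-Lipschitz function $\|\cdot\|_A$ then gives, for $\lambda>0$,
$$\mathbf Ee^{\lambda\|\xi\|_A}\le\mathbf Ee^{\lambda b'\|G\|_A}\le e^{\lambda b'\sqrt P+\lambda^2b'^2/2}.$$
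Thus $\|\xi\|_A\le b'(\sqrt P+2L^{3/2})$ except with probability $e^{-2L^3}$. Take a union bound over $\mathcal A$. ∎

## 4 List-decoding and Learning Mixtures

In this section we reduce private learning of mixtures to a non-private list-decoding problem. Each list element describes a convex family of functions.

**Definition 4.1 (Template).** A *template* consists of an axis-aligned Gaussian density $Q$, a quadratic map $\phi:\mathbb R^d\to\mathbb R^{2d}$, and a dictionary $\mathcal A$ on $\mathbb R^{2d}$. Its *features* are
$$\Psi_D(x)=\mathbf 1\{\|\phi(x)\|_{\mathcal A}\le1\}\,\phi(x)^{\otimes D},\qquad0\le D\le16P.$$
The template *covers* a density $f$ if there are tensors $B_D$ with $\sum_DN_D^*(B_D)\le K^{800}$ such that the function $h=\sum_D\langle B_D,\Psi_D\rangle$ is nonnegative everywhere and satisfies $\|Qh-f\|_1\le1/K$.

### 4.1 Fitting a Mixture

Let $\mathcal L$ be a nonempty list of templates of quasi-polynomial size, indexed by $t$. Put $\theta=K^{-3}$. Define $\ell(s)=\ln(s+\theta)$ for $s\ge0$, and $\ell(s)=\ln\theta+s/\theta$ for $s<0$. This function is concave and $K^3$-Lipschitz.

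> **Algorithm 1: Fit-Mixture$(\mathcal L)$.**
>
> 1. Set $U=|\mathcal L|^{-1}\sum_tQ_t$.
> 2. Repeat at most $K^2-1$ times. From $K^3$ fresh samples, estimate $\Pr_f[Q_t>U]$ for every $t$. If some estimate exceeds $2/K$, add one such $Q_t$ to $U$. Otherwise leave the loop.
> 3. Let $\mathcal H$ be the class of functions
> $$H=\sum_t\mathbf 1\{Q_t\le U\}\frac{Q_t}U\sum_D\langle B_{t,D},\Psi_{t,D}\rangle,\qquad\sum_{t,D}N_{t,D}^*(B_{t,D})\le K^{800}.$$
> 4. Draw $n=K^{O(1)}$ fresh samples from each of $f$ and $U/\int U$. Let $\widehat H\in\mathcal H$ minimize the resulting empirical version of
> $$\Phi(H)=\int UH_+-\mathbf E_f\,\ell(H).$$
> 5. Return $\widehat f=U(\widehat H_++\theta)$.

Step 4 is a convex program. We always have $\int U\le K^2$, and Lemma 3.3(1) gives $|H|\le K^{800}$. So the output is always a $2K^{802}$-hypothesis.

**Theorem 4.2.** *Let $f=\sum_{j\le k}w_jf_j$ and $K\ge(k/\alpha)^4$. Suppose that every $f_j$ with $w_j\ge1/K$ is covered by a template in $\mathcal L$. Then Algorithm 1 is $\alpha$-accurate with probability at least $0.995$. It uses $K^{O(1)}$ samples and quasi-polynomial time.*

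*Proof.*

**The envelope.** W.o.p. every estimate in step 2 has error at most $1/K$. Each addition then at least doubles $U$ on a set of $f$-measure at least $1/K$. This raises $\mathbf E_f\log_2(U/U_0)$ by at least $1/K$, where $U_0$ is the initial value of $U$.

No template is added twice, so $U\le(1+|\mathcal L|)U_0$. There are therefore at most $K\log_2(1+|\mathcal L|)<K^2-1$ additions. On exit, $\Pr_f[Q_t>U]\le3/K$ for all $t$.

**Approximation.** Take the coefficients given by Definition 4.1 for each component with $w_j\ge1/K$, multiply them by $w_j$, and add. This gives a nonnegative $H^*\in\mathcal H$. Put $f^*=U(H^*+\theta)$.

The light components cost at most $k/K$ in $L^1$, and the indicators cost at most $3k/K$. The covering error and the term $\theta U$ cost at most $1/K$ each. Hence $\|f^*-f\|_1\le6k/K$.

**Estimation.** By duality, the Rademacher complexity of $\mathcal H$ on $n$ samples is
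$$K^{800}\,\mathbf E\max_{t,D}N_{t,D}\Big(\frac1n\sum_i\sigma_i\Xi_{t,D,i}\Big),$$
where each $\Xi_{t,D,i}$ has rank at most one and norm at most one. By Lemma 3.3(3) with $s=L^{O(1)}$, this is at most $K^{O(1)}/\sqrt n$ plus a negligible term.

Both terms of $\Phi$ are expectations of $K^3$-Lipschitz functions of $H$. Apply symmetrization, the contraction inequality [LT91] and Markov's inequality. For a suitable $n=K^{O(1)}$, they give $\Phi(\widehat H)\le\Phi(H^*)+1/K$ with probability at least $0.999$.

**Accuracy.** We have $\ell(s)\le\ln(s_++\theta)$, with equality for $s\ge0$. Therefore
$$\int(\widehat f-f^*)+\int f\ln(f^*/\widehat f)\le1/K.$$
The logarithm is $O(L)$ in absolute value everywhere. Replacing $f$ by $f^*$ thus changes the left side by $O(Lk/K)$.

Since $a-b+b\ln(b/a)\ge(\sqrt a-\sqrt b)^2$, we obtain $\int(\widehat f^{1/2}-f^{*1/2})^2=O(Lk/K)$. By Cauchy–Schwarz,
$$\|\widehat f-f\|_1=O\big(\sqrt{Lk/K}\big)\le K^{-1/4}\le\alpha.\qquad∎$$

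### 4.2 Adding Privacy

For functions $q_1,\dots,q_m$, let $q_{(1)}\ge\dots\ge q_{(m)}$ be their pointwise order statistics.

**Claim 4.3.** *Let $q_1,\dots,q_m$ be $Z$-hypotheses, let $\bar u$ be the average of their Gaussian mixtures, and let $m/4\le i\le3m/4$. Then $q_{(i)}\le4Z\bar u$. If at least $7m/8$ of the hypotheses are $\eta$-accurate, then $q_{(i)}$ is $8\eta$-accurate.*

*Proof.* The first assertion follows from $q_{(i)}\le\frac1i\sum_rq_r$. For the second, fix a point. At least $m/8$ accurate hypotheses are at least $q_{(i)}$ there, and at least $m/8$ are at most $q_{(i)}$. So
$$|q_{(i)}-f|\le\frac8m\sum_{r\text{ accurate}}|q_r-f|.$$
Now integrate. ∎

**Lemma 4.4.** *Suppose that a learner takes $n(\alpha)$ samples and returns a $Z(\alpha)$-hypothesis on every input, where $n(\alpha)$ and $Z(\alpha)$ are $(kd/\alpha)^{O(1)}$. Suppose also that it is $\alpha$-accurate on $k\text{-mix}(\mathcal G^d)$ with probability $0.99$, and that learning and evaluation take time $\exp(\mathrm{polylog}(kd/\alpha))$. Then there is an $(\varepsilon,\delta)$-DP learner with the guarantees of Theorem 1.1.*

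*Proof.* Set
$$n=n(\alpha),\quad\eta=\frac1{1000n},\quad Z=Z(\eta),\quad J=\lceil1000Zn\rceil,\quad\varepsilon_0=\frac\varepsilon J,\quad m=4\Big\lceil\frac{\ln(J/\delta)}{\varepsilon_0}\Big\rceil.$$
Run the learner with accuracy $\eta$ on $m$ disjoint batches, obtaining $q_1,\dots,q_m$. Let
$$h=\sum_{i=m/4}^{3m/4}\lambda_iq_{(i)},$$
where the weights $\lambda_i\propto e^{-\varepsilon_0|i-m/2|}$ sum to one.

A *trial* draws $x\sim\bar u$ and outputs it with probability $h(x)/(8Z\bar u(x))\le1/2$. Otherwise it outputs $\perp$. On $\mathbb R^d$, its output has density $h/(8Z)$. Perform $J$ trials, and run the learner with accuracy $\alpha$ on the first $n$ points produced. If there are fewer than $n$ points, return a fixed hypothesis.

**Privacy.** Fix the randomness of the $m$ runs, and mark quantities for a neighbouring dataset by primes. Only one hypothesis changes, so $q'_{(i)}\le q_{(i-1)}$. Hence
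$$h'\le e^{\varepsilon_0}h+\lambda_{m/4}\,q'_{(m/4)},\qquad\lambda_{m/4}\le\delta/J.$$
For one trial and every $E\subseteq\mathbb R^d$, this gives $\Pr'[E]\le e^{\varepsilon_0}\Pr[E]+\delta/(2J)$.

Let $a,a'\le1/2$ be the probabilities of producing a point. By symmetry, $a'\ge e^{-\varepsilon_0}a-\delta/(2J)$. Since $a\le1-a$, it follows that $1-a'\le e^{\varepsilon_0}(1-a)+\delta/(2J)$. So each trial is $(\varepsilon_0,\delta/J)$-DP. Composition and post-processing give $(\varepsilon,\delta)$-DP.

**Accuracy.** By Chernoff bounds and Claim 4.3, with probability $0.98$ we have $\|h-f\|_1\le8\eta$ and at least $n$ points are produced. These points are i.i.d. from $h/\int h$. Their joint law is within total variation distance $8\eta n<0.01$ of $f^{\otimes n}$. So the output is $\alpha$-accurate with probability at least $0.95$.

To reach confidence $1-\beta$, run this procedure with accuracy $\alpha/8$ on $O(\log(2/\beta))$ disjoint datasets. Return the pointwise median, which is accurate by Claim 4.3. ∎

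## 5 List-decoding the Mean of a Product Distribution

In this section the data come from a mixture $\sum_{j\le k}w_jf_j$ of arbitrary product distributions on $[-1,1]^d$, with means $\mu_j$. The target is $f_1$, and $w_1\ge1/K$. The algorithm also receives a few independent *trusted* samples from $f_1$. In Section 6 these will be guessed.

**Theorem 5.1.** *Algorithm 4 uses $K^{O(1)}$ samples from the mixture, $L^{O(1)}$ trusted samples, and quasi-polynomial time. It outputs a point $c\in[-1,1]^d$ and a dictionary $\mathcal A$. W.o.p., $\|\mu_1-c\|_2\le2/\Gamma_P$, and there is a decomposition over the scales*
$$\mu_1-c=\sum_qv_q,\qquad\|v_q\|_2\le2\Gamma_q^{-1/2},\qquad\|v_q\|_{\mathcal A}^*\le\Gamma_q^{47}.$$

In the next two subsections we fix a scale $p\ge2$ and write $\Gamma=\Gamma_p$. We also fix a radius $\rho$ and a resolution $\Delta$ of one of two kinds:

- *coarse:* $(\rho,\Delta)=(\Gamma^t,\Gamma^{t-2})$ with $13\le t\le24$;
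- *fine:* $(\rho,\Delta)=(\Gamma^{12},\Gamma^{-2})$.

We are given a dictionary $\mathcal A$ and a centre $c\in[-1,1]^d$. We write $x_j=\mu_j-c$, and assume that $\|x_1\|_2\le\rho$. Put
$$M=(\Gamma\rho)^p,\qquad\gamma=\frac{\Delta^p}{4K},\qquad\tau=K^{-100}.$$

### 5.1 Estimating a Moment Tensor

To *split* a sample $Y$, assign each coordinate independently and uniformly to one of the sets $S_0,\dots,S_p$, and let
$$Y^{(a)}=(p+1)(Y-c)\circ\mathbf 1_{S_a}.$$
A *window* is a dictionary $\mathcal W\supseteq\mathcal A$. It *accepts* the sample if $\|Y^{(0)}\|_{\mathcal W}\le2\rho$. Define
$$\Xi=\mathbf 1\{\text{accepted}\}\;Y^{(1)}\otimes\dots\otimes Y^{(p)},\qquad T=\mathbf E\,\Xi.$$
Below, $N_p$ is always the norm defined by $\mathcal A$.

> **Algorithm 2: Filter.** Start with $\mathcal W=\mathcal A$ and repeat the following $k+1$ times. If no iteration returns, return $0$.
>
> 1. Let $\overline T$ be the average of $\Xi$ over $K^{300}$ fresh samples.
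> 2. Minimize $N_p(\overline T-\widehat T)$ over $\|\widehat T\|_2\le M$. If the minimum is at most $3\tau$, return $\widehat T$.
> 3. Otherwise, by duality, find $B$ with $N_p^*(B)\le1$ and $\langle B,\overline T\rangle>M\|B\|_2+3\tau$.
> 4. Among $K^{300}$ fresh samples, find one with $\langle B,\Xi\rangle>M\|B\|_2$. Return $0$ if there is none.
> 5. For this sample, set $B_0=B$ and $B_a=B_{a-1}[Y^{(a)}]$. Choose $a$ with $\|B_a\|_2>\Gamma\rho\|B_{a-1}\|_2$.
> 6. Let $V$ be the matrix of the map $y\mapsto B_{a-1}[y\circ\mathbf 1_{S_a}]/\|B_{a-1}\|_2$. Add $V^\top V$ to $\mathcal W$.

The index in step 5 exists because $|B_p|>(\Gamma\rho)^p\|B_0\|_2$. The matrix $V$ has Frobenius norm at most one, so $V^\top V\in\mathcal C_2$.

**Lemma 5.2.** *Algorithm 2 returns a tensor with $\|\widehat T\|_2\le M$. W.o.p., $\widehat T(g)\ge\gamma$ for every unit vector $g$ such that*

1. *$\|g\|_{\mathcal A}^*\le\Gamma^{95}$,*
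2. *$\langle g,x_1\rangle\ge\Delta$, and*
3. *in the fine case, $\|g\|_\infty\le\Gamma^{-33}$.*

We first record a concentration bound. For a sample from $f_j$, the coordinates of $Y^{(a)}-x_j$ are independent, have mean zero, and are at most $2p+4\le L$ in absolute value. By Lemma 3.5, for any fixed window,
$$\|Y^{(a)}-x_j\|_{\mathcal W}\le L^3\le\rho\qquad\text{for all }0\le a\le p,\tag{1}$$
except with probability $(p+1)e^{-L^3}$.

We always have $\|Y^{(a)}\|_2\le K$, and $K^p\le e^{L^2}$. So the exceptional event contributes negligibly to $\mathbf EN_p(\Xi)$, and to $\mathbf E\,\Xi(g)$ for unit $g$.

**Claim 5.3.** *W.o.p. Algorithm 2 returns in step 2, and $N_p(T-\widehat T)\le4\tau$, where $T$ is defined by the final window.*

*Proof.* If a sample satisfies (1) and is accepted, then every $\|Y^{(a)}\|_{\mathcal A}$ is at most $4\rho$. In that case $N_p(\Xi)\le(4\rho)^p\le K^{25}$. Apply Lemma 3.3(3) with $s=L^3$ to $\Xi\cdot\mathbf 1\{N_p(\Xi)\le K^{25}\}$. W.o.p., the average of every batch is within $\tau$ of $T$ in the norm $N_p$.

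This gives the stated bound when the algorithm returns. It also shows that the average of $\langle B,\Xi\rangle$ in step 4 exceeds $M\|B\|_2+\tau$, so that step finds a sample.

Call component $j$ *dead* if $\|x_j\|_{\mathcal W}>3\rho$. By (1), w.o.p. no sample from a dead component is accepted. So the sample found in step 4 comes from a component $j$ that is not dead. We show that step 6 kills it.

Consider any sample in the batch and any index $a$, and define $V$ as in step 6. Condition on $B$, the component $j$, the partition, and the coordinates of $Y$ outside $S_a$. Then $V$ is fixed, and it reads only the coordinates in $S_a$. By Lemma 3.5, w.o.p. $\|V(Y-\mu_j)\|_2\le\rho$. This holds simultaneously for all samples and indices. For the chosen pair,
$$\|Vx_j\|_2\ge\|V(Y-c)\|_2-\rho>\frac{\Gamma\rho}{p+1}-\rho>3\rho.$$
Dead components stay dead, so step 6 is reached at most $k$ times. ∎

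Write $T=\sum_jT_j$, where $T_j$ is the contribution of component $j$. Let $\pi_j$ be the probability that a sample comes from $f_j$ and is accepted. The next claim limits how negative each contribution can be.

**Claim 5.4.** *For every window and every unit vector $g$,*
$$T_j(g)\ge-\pi_j\big(L\|g\circ x_j\|_2\big)^p\qquad\text{for all }j.$$
*Moreover, up to a negligible error,*
$$T_1(g)\ge\tfrac12w_1\langle g,x_1\rangle^p-w_1\big(L\|g\circ x_1\|_2\big)^p.$$

*Proof.* Let $E_p(x)$ be the sum of $x_{i_1}\cdots x_{i_p}$ over ordered tuples of distinct indices. Condition on the component $j$, on $S_0$, and on $Y^{(0)}$. This determines acceptance. The remaining coordinates are independent and are assigned uniformly to $S_1,\dots,S_p$. So the conditional mean of $\prod_{a\ge1}\langle g,Y^{(a)}\rangle$ is
$$\Big(\frac{p+1}p\Big)^pE_p\big(g\circ x_j\circ\mathbf 1_{[d]\setminus S_0}\big).$$
By Proposition A.1, this is at least $-(2(p+1)\|g\circ x_j\|_2)^p$. This proves the first bound.

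Since $\|x_1\|_{\mathcal W}\le\rho$, every sample from $f_1$ that satisfies (1) is accepted. So $T_1(g)$ differs negligibly from $w_1E_p(g\circ x_1)$. Proposition A.1 gives the second bound. ∎

In the fine case the signal is very small, so we need $\|g\circ x_j\|_2$ to be small as well. Let $s=\lceil\Gamma^{52}\rceil$. Call component $j$ *wide* if at least $s$ coordinates of $x_j$ exceed $\Gamma^{-5}$ in absolute value.

**Claim 5.5.** *In the fine case, on the event of Claim 5.3, every wide component has $\pi_j\le2K^{-7}$.*

*Proof.* Let $u$ have entries $\pm1/\sqrt s$ on $s$ such coordinates, with the signs of $x_j$, and zeros elsewhere. Then $\langle u,x_j\rangle>\Gamma^{21}$, and $\|u\|_{\mathcal A}^*\le\|u\|_1\le\Gamma^{27}$. Lemma 3.3(2) gives
$$T(u)\le M+4\tau K^{27}\le K^{13}+1.$$

Apply (1) to a dictionary containing $uu^\top$. Outside the exceptional event, a sample from $f_j$ has $\langle u,Y^{(a)}\rangle\ge\Gamma^{20}$ for every $a$. So $T_j(u)\ge\pi_jK^{20}-1$.

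Every component $i$ has $\|u\circ x_i\|_2\le2$. By Claim 5.4, the other components contribute at least $-(2L)^p\ge-K$ in total. Comparing the bounds proves the claim. ∎

*Proof of Lemma 5.2.* Work on the event of Claim 5.3. Condition 1 and Lemma 3.3(2) give $|\widehat T(g)-T(g)|\le4K^{-5}$. By condition 2, the positive term in Claim 5.4 is at least $2\gamma$. It remains to bound the negative terms.

**Coarse case.** Since $\|g\circ x_j\|_2\le2$, the negative terms total at most $(2L)^p\le K$. On the other hand, $\gamma\ge K^{10}/4$.

**Fine case.** Here $\gamma=K^{-3}/4$. The target is not wide, because $\|x_1\|_2\le\Gamma^{12}$. A component that is not wide satisfies
$$\|g\circ x_j\|_2\le\Gamma^{-5}+2\sqrt s\,\|g\|_\infty\le2\Gamma^{-5}.$$
The negative terms of these components total at most $(2L)^pK^{-5}\le K^{-4}$. By Claim 5.5, those of the wide components total at most $2kK^{-7}(2L)^p\le K^{-5}$.

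In both cases $\widehat T(g)\ge\gamma$. ∎

### 5.2 Growing the Dictionary

Set
$$\chi=\frac{\Delta^2}{\Gamma^5\rho^2},\qquad\Lambda=\frac{4\rho}\chi.$$
Thus $(\chi,\Lambda)=(\Gamma^{-9},4\Gamma^{t+9})$ in the coarse case, and $(\chi,\Lambda)=(\Gamma^{-33},4\Gamma^{45})$ in the fine case.

> **Algorithm 3: Grow.** Repeat $\lceil32\chi^{-2}\ln(\rho/\Delta)\rceil$ times:
>
> 1. Run Filter with the current dictionary, obtaining $\widehat T$.
> 2. Add to $\mathcal A$ the Euclidean projection $A$ of $(2\gamma/M^2)\widehat T$ onto $\mathcal C_p$.

**Lemma 5.6.** *Suppose that initially some $x$ satisfies $\|x-x_1\|_2\le\Delta$ and $\|x\|_{\mathcal A}^*\le\Gamma^{93}$. Then w.o.p., after Algorithm 3, some $z$ satisfies $\|z-x_1\|_2\le3\Delta$ and $\|z\|_{\mathcal A}^*\le\Lambda$.*

The algorithm knows neither $x$ nor $z$. It succeeds because one new tensor serves all relevant directions at once.

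**Claim 5.7.** *If $g$ is a unit vector with $\widehat T(g)\ge\gamma$, then $\|g\|_A\ge\chi$.*

*Proof.* Let $\lambda=2\gamma/M^2$. Since $g^{\otimes p}\in\mathcal C_p$, the projection satisfies $\langle\lambda\widehat T-A,\,g^{\otimes p}-A\rangle\le0$. Therefore
$$A(g)\ge\lambda\gamma-\lambda M\|A\|_2+\|A\|_2^2\ge\lambda\gamma-\frac{\lambda^2M^2}4=\frac{\gamma^2}{M^2}=\frac{\Delta^{2p}}{16K^4\rho^{2p}}\ge\chi^p.\qquad∎$$

*Proof of Lemma 5.6.* At the start of a round, let $z$ be the Euclidean projection of $x$ onto the ball $\{\|\cdot\|_{\mathcal A}^*\le\Lambda\}$, and let $r=\|x-z\|_2$. The ball only grows, so $r$ never increases. Also $r\le\|x\|_2\le2\rho$. It suffices to show that each round with $r>2\Delta$ multiplies $r^2$ by at most $1-\chi^2/16$.

**The residual is detected.** Let $g=(x-z)/r$. The point $z$ maximizes $\langle g,\cdot\rangle$ over the ball, so
$$\langle g,z\rangle=\Lambda\|g\|_{\mathcal A},\qquad r+\Lambda\|g\|_{\mathcal A}=\langle g,x\rangle\le2\rho.$$
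It follows that $\langle g,x_1\rangle\ge r-\Delta\ge\Delta$, and that $\|g\|_\infty\le2\rho/\Lambda\le\chi$. Moreover,
$$\|g\|_{\mathcal A}^*\le\frac{\Gamma^{93}+\Lambda}{2\Delta}\le\Gamma^{95}.$$
Lemma 5.2 and Claim 5.7 now show that the new tensor has $\|g\|_A\ge\chi$.

**The residual shrinks.** The enlarged ball contains a point $z'$ with $\langle g,z'\rangle\ge\Lambda\chi$. Since $\langle g,z\rangle\le2\rho=\Lambda\chi/2$, we have $\langle g,z'-z\rangle\ge\Lambda\chi/2$. Also $\|z'-z\|_2\le2\Lambda$. With $\eta=\chi r/(8\Lambda)\le1$,
$$\|x-z-\eta(z'-z)\|_2^2\le r^2-\eta r\Lambda\chi+4\eta^2\Lambda^2=r^2(1-\chi^2/16).\qquad∎$$

### 5.3 Doubling the Order

The last ingredient uses trusted samples to move the centre. The procedure **Recentre**$(\Lambda,r)$ has three steps.

1. Average $r$ fresh trusted samples to obtain $\overline Y$.
2. Let $\widehat z$ be the projection of $\overline Y-c$ onto $\{\|\cdot\|_{\mathcal A}^*\le\Lambda\}$. Let $c'$ be the projection of $c+\widehat z$ onto $[-1,1]^d$.
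3. If $c'\ne c$, add $vv^\top$ to $\mathcal A$, where $v=(c'-c)/\|c'-c\|_2$. Replace $c$ by $c'$.

Step 3 ensures that $\|c'-c\|_{\mathcal A}^*\le\|c'-c\|_2$ from then on.

**Claim 5.8.** *Suppose that some $z$ satisfies $\|z\|_{\mathcal A}^*\le\Lambda$ and $\|z-x_1\|_2\le\eta$. Then w.o.p. $\|\mu_1-c'\|_2^2\le\eta^2+8\Lambda L^2/\sqrt r$.*

*Proof.* Let $\xi=\overline Y-\mu_1$. The optimality of $\widehat z$ gives
$$\|\widehat z-x_1\|_2^2\le\|z-x_1\|_2^2+2\langle\xi,\widehat z-z\rangle\le\eta^2+4\Lambda\|\xi\|_{\mathcal A}.$$
Apply Lemma 3.5 with $b=2$. Projecting onto the cube cannot increase the distance to $\mu_1$. ∎

> **Algorithm 4: Mean-Decoder.**
>
> 1. Set $c=0$ and $\mathcal A=\{e_ie_i^\top:i\in[d]\}$.
> 2. For $p=2,4,\dots,P$:
>    - For $t=24,23,\dots,13$, run Grow with the coarse parameters for $t$, and then Recentre$(4\Gamma_p^{t+9},1)$.
>    - Run Grow with the fine parameters.
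> 3. Run Recentre$(\Gamma_P^{46},\lceil\Gamma_P^{100}\rceil)$. Return $c$ and $\mathcal A$.

*Proof of Theorem 5.1.*

**Invariant.** Let $c_p$ be the centre after scale $p$. We show that w.o.p. there is a vector $z_p$ with
$$\|\mu_1-c_p\|_2\le\Gamma_p^{12},\qquad\|z_p\|_{\mathcal A}^*\le\Gamma_p^{46},\qquad\|\mu_1-c_p-z_p\|_2\le\Gamma_p^{-1}.\tag{2}$$
For $p=1$, take $c_1=0$ and $z_1=\mu_1$.

Assume (2) at scale $p/2$, and write $\Gamma=\Gamma_p$. Then scale $p$ starts with radius $\Gamma^{24}$. While the centre stays within this radius, each of its twelve moves has dual norm at most $2\Gamma^{24}$. So at each call to Grow, the vector $x=z_{p/2}+c_{p/2}-c$ satisfies
$$\|x-x_1\|_2\le\Gamma^{-2}\le\Delta,\qquad\|x\|_{\mathcal A}^*\le\Gamma^{92}+24\Gamma^{24}\le\Gamma^{93}.$$
Hence Lemma 5.6 applies. By Claim 5.8, after the coarse step $t\ge13$, the squared distance from the centre to $\mu_1$ is at most
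$$9\Gamma^{2t-4}+32L^2\Gamma^{t+9}\le\Gamma^{2t-2}.$$
Each coarse step therefore provides the radius required by the next step. The fine step starts at radius $\Gamma^{12}$. It yields $z_p$ with dual norm at most $4\Gamma^{45}\le\Gamma^{46}$ and error at most $3\Gamma^{-2}\le\Gamma^{-1}$. This proves (2).

**Decomposition.** By (2) and Claim 5.8, step 3 gives $\|\mu_1-c\|_2\le2/\Gamma_P$. Put $y_q=c_q+z_q$ for each scale $q$, and $y_{2P}=c$. Let $v_q=y_q-y_{2q}$.

Since $y_1=\mu_1$, these vectors sum to $\mu_1-c$. Both $y_q$ and $y_{2q}$ are within $\Gamma_q^{-1/2}$ of $\mu_1$, which gives the Euclidean bound. Finally,
$$\|v_q\|_{\mathcal A}^*\le\Gamma_q^{46}+\Gamma_q^{23}+24\Gamma_q^{12}\le\Gamma_q^{47}.$$

**Sample complexity and running time.** There are $O(\log P)$ calls to Grow, each with $K^{O(1)}$ rounds. Each round adds one tensor to the dictionary and uses $K^{O(1)}$ samples. The number of trusted samples is $O(\log P)+\lceil\Gamma_P^{100}\rceil=L^{O(1)}$. Every convex program has dimension $d^{O(P)}$, and its norms are computable by Lemma 3.3. ∎

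## 6 Learning Mixtures of Axis-Aligned Gaussians

We now prove the formal version of Theorem 1.1.

**Theorem 6.1.** *For $\alpha\in(0,1/2)$ and $\beta,\varepsilon,\delta\in(0,1)$, there is an $(\varepsilon,\delta)$-DP algorithm with the following guarantee. Given*
$$n=(kd/\alpha)^{O(1)}\log(2/\delta)\log(2/\beta)/\varepsilon$$
*samples from any $f\in k\text{-mix}(\mathcal G^d)$, it returns a $(kd/\alpha)^{O(1)}$-hypothesis that is $\alpha$-accurate with probability at least $1-\beta$. Learning and evaluation take time $\mathrm{poly}(n)\cdot\exp(\mathrm{polylog}(kd/\alpha))$.*

The link with Section 5 is that, for $X\sim\mathcal N(a,s^2)$,
$$(\mathbf E\cos X,\ \mathbf E\sin X)=e^{-s^2/2}(\cos a,\ \sin a).$$
Let $\mathcal D$ be the closed disc of radius $1/10$ around $(e^{-1/2},0)$. Polar coordinates on $\mathcal D$ recover $(a,s^2)$, with $|a|<1$ and $s^2\in[1/2,3/2]$. They therefore recover the natural parameters $(a/s^2,-1/(2s^2))$.

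Call the resulting map $\Theta:\mathcal D\to\mathbb R^2$. It is smooth and has an invertible Jacobian. By compactness, its first two derivatives and the inverse of its Jacobian are bounded by absolute constants.

> **Algorithm 5: Gaussian-Decoder.** The input is a sample from the mixture, together with trusted samples from one component.
>
> 1. Standardize each coordinate using the empirical mean and variance of $\lceil L^3\rceil$ trusted samples.
> 2. Using fresh samples, run Mean-Decoder on $(\cos X_i)_{i\le d}$ and, separately, on $(\sin X_i)_{i\le d}$.
> 3. Concatenate the two centres into $c\in\mathbb R^{2d}$, and let $c_i\in\mathbb R^2$ be the pair belonging to coordinate $i$. Let $\mathcal A$ be the union of the two dictionaries, each acting on its own half of $\mathbb R^{2d}$.
> 4. Let $Q$ be the product Gaussian with natural parameters $\Theta(c_i)$. With $J_i$ the Jacobian of $\Theta$ at $c_i$, set
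> $$\varphi_i(x)=J_i^\top\big((x_i,x_i^2)-\mathbf E_Q(X_i,X_i^2)\big).$$
> 5. Return the template $(Q,\varphi/L^5,\mathcal A)$, expressed in the original coordinates.
>
> Return nothing if an empirical variance is zero or some $c_i\notin\mathcal D$.

**Lemma 6.2.** *If the trusted samples come from a component $f_1$ of weight at least $1/K$, then w.o.p. the template returned by Algorithm 5 covers $f_1$.*

*Proof.* Covering is invariant under affine changes of variables, so we work in the standardized coordinates. Let $\mu\in\mathbb R^{2d}$ be the vector of cosine and sine means under $f_1$. W.o.p. each pair $\mu_i$ is within $1/20$ of the centre of $\mathcal D$.

Both inputs in step 2 are mixtures of $k$ product distributions on $[-1,1]^d$, so Theorem 5.1 applies to them. In particular, $\|\mu-c\|_2\le3/\Gamma_P$, and every $c_i$ lies in $\mathcal D$.

**The likelihood ratio.** Define $v\in\mathbb R^{2d}$ by letting its $i$th pair be $J_i^{-1}(\Theta(\mu_i)-\Theta(c_i))$. Then
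$$f_1/Q=\exp\big(\langle v,\varphi\rangle-\psi\big)$$
for a constant $\psi$. Since $\mathbf E_Q\varphi=0$, Jensen's inequality gives $\psi\ge0$.

By Taylor's theorem, $\|v-(\mu-c)\|_1=O(\|\mu-c\|_2^2)=O(\Gamma_P^{-2})$. Concatenate the two decompositions from Theorem 5.1, and add this remainder to the piece at scale $P$. We obtain
$$v=\sum_qv_q,\qquad\|v_q\|_2\le4\Gamma_q^{-1/2},\qquad\|v_q\|_{\mathcal A}^*\le\Gamma_q^{48}.$$

**A typical set.** Let $\xi_q(x)=\langle v_q,\varphi(x)\rangle$. Let $E$ be the set on which $\|\varphi\|_{\mathcal A}\le L^5$ and $|\xi_q|\le L^5\|v_q\|_2$ for every $q$. We claim that $E$ has overwhelming probability under both $Q$ and $f_1$.

Under either law, $\|\mathbf E\varphi\|_2=O(\|\mu-c\|_2)\le1$. Condition on $\|X\|_\infty\le L$. This removes negligible mass, changes $\mathbf E\varphi$ negligibly, and preserves independence. Each half of $\varphi$ then has independent coordinates of size $O(L^2)$.

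Apply Lemma 3.5 to each centred half, using $\mathcal A$ together with the projections onto the directions $v_q$. The deviations are $O(L^4)$, which proves the claim.

**Approximation.** Truncating each scale separately would make the coefficient norm superpolynomial, so we truncate all scales together. Write $\Gamma=\Gamma_P$, and define
$$G(\zeta)=\exp\Big(\frac12\sum_q\zeta^{P/q}\xi_q\Big)=\sum_{j\ge0}G_j\zeta^j,\qquad S=\sum_{j\le8P}G_j.$$
Note that $f_1/Q=e^{-\psi}G(1)^2$. On $E$, for complex $\zeta$ with $|\zeta|\le\Gamma^{1/4}$,
$$\sum_q|\zeta^{P/q}\xi_q|\le\sum_q4L^5\Gamma_q^{-1/4}\le1.$$
Cauchy's estimate gives $|G_j|\le2\Gamma^{-j/4}$. Hence, on $E$, we have $|S-G(1)|\le K^{-2}$ and $|S^2-G(1)^2|\le5K^{-2}$. Let
$$h=\mathbf 1\{\|\varphi\|_{\mathcal A}\le L^5\}\,e^{-\psi}S^2\ge0.$$

**Bound on the coefficients.** Expand $S^2$ in monomials $\xi_{q_1}\cdots\xi_{q_D}$. Every monomial that occurs has $\sum_aP/q_a\le16P$. So $D\le16P$ and $\prod_a\Gamma_{q_a}\le K^{16}$.

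In terms of the features of the template, such a monomial is represented by the tensor $L^{5D}v_{q_1}\otimes\dots\otimes v_{q_D}$. By Lemma 3.3(2), its dual norm is at most $\prod_a\Gamma_{q_a}^{49}\le K^{784}$.

The scalar coefficients of the monomials are nonnegative. Setting every $\xi_q=1$ shows that they sum to at most $e^{1+\log_2P}\le K$. So $h$ has the form required by Definition 4.1, and in particular $h\le K^{800}$. Finally,
$$\|Qh-f_1\|_1\le5K^{-2}+K^{800}Q(E^c)+f_1(E^c)\le1/K.\qquad∎$$

*Proof of Theorem 6.1.* Take $K=\lceil C(kd/\alpha)^4\rceil$ for a large constant $C$. Let $r=L^{O(1)}$ be the number of trusted samples used by Algorithm 5.

Draw a pool of $K^2$ samples, and an independent dataset $D$ of $K^{O(1)}$ samples. For every ordered $r$-tuple from the pool, run Algorithm 5 on the same dataset $D$, treating the tuple as trusted. Collect the resulting templates, together with one fixed template, in a list $\mathcal L$. Its size is at most $K^{2r}+1$, which is quasi-polynomial.

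W.o.p. each component of weight at least $1/K$ contributes at least $r$ points to the pool. Conditionally on the component labels, its first $r$ points are i.i.d. from that component and independent of $D$. Apply Lemma 6.2 to these at most $k$ runs. W.o.p. every such component is covered.

By Theorem 4.2, running Algorithm 1 on $\mathcal L$ with fresh samples gives an $\alpha$-accurate hypothesis with probability at least $0.99$. The whole learner uses $K^{O(1)}$ samples. On every input, it returns a $2K^{802}$-hypothesis in quasi-polynomial time. Lemma 4.4 completes the proof. ∎

## References

[AAB+26] M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, V. Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878.

[AAL21] I. Aden-Ali, H. Ashtiani, C. Liaw. Privately learning mixtures of axis-aligned Gaussians. NeurIPS 2021.

[AAL23] J. Arbas, H. Ashtiani, C. Liaw. Polynomial time and private learning of unbounded Gaussian mixture models. ICML 2023.

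[AAL24] M. Afzali, H. Ashtiani, C. Liaw. Mixtures of Gaussians are privately learnable with a polynomial number of samples. ALT 2024.

[ABH+20] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. JACM 2020.

[AMN24] H. Ashtiani, M. Majid, S. Narayanan. Sample-efficient private learning of mixtures of Gaussians. NeurIPS 2024.

[BDJ+22] A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari, S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. STOC 2022.

[BM16] B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT 2016.

[CK26] S. Chen, A. Kalavasis. Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154.

[CSV17] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC 2017.

[DD26] Do Ngoc Tuan, Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.

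[DK20] I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS 2020.

[DK24] I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.

[DKM+06] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: privacy via distributed noise generation. EUROCRYPT 2006.

[DKS18] I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC 2018.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[FOS06] J. Feldman, R. O'Donnell, R. Servedio. PAC learning axis-aligned mixtures of Gaussians with no separation assumption. COLT 2006.

[FOS08] J. Feldman, R. O'Donnell, R. Servedio. Learning mixtures of product distributions over discrete domains. SIAM J. Comput. 2008.

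[GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[HL18] S. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. STOC 2018.

[HN10] J. W. Helton, J. Nie. Semidefinite representation of convex sets. Math. Program. 2010.

[KKK19] S. Karmalkar, A. Klivans, P. Kothari. List-decodable linear regression. NeurIPS 2019.

[KSS18] P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC 2018.

[Las09] J. B. Lasserre. Convexity in semialgebraic geometry and polynomial optimization. SIAM J. Optim. 2009.

[LL22] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC 2022.

[LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.

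[RY20] P. Raghavendra, M. Yau. List decodable learning via sum of squares. SODA 2020.

[Val15] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. JACM 2015.

## A Useful Facts

**Proposition A.1.** *For even $p$ and every real vector $x$,*
$$E_p(x)\ge\frac12\Big(\sum_ix_i\Big)^p-\frac12\big(2p\|x\|_2\big)^p.$$

*Proof.* The indicator that $i_1,\dots,i_p$ are distinct equals the determinant of the matrix $(\mathbf 1\{i_a=i_b\})_{a,b}$. Expanding over permutations $\pi$ of $[p]$ gives
$$E_p(x)=\sum_\pi\operatorname{sgn}(\pi)\prod_{\text{cycles }C\text{ of }\pi}\ \sum_ix_i^{|C|}.$$
Let $\sigma=\sum_ix_i$. At most $p^t$ permutations move exactly $t$ points, and $|\sum_ix_i^r|\le\|x\|_2^r$ for $r\ge2$. Hence
$$|E_p(x)-\sigma^p|\le\sum_{t=2}^p(p\|x\|_2)^t|\sigma|^{p-t}\le\frac12\max\big(|\sigma|,\,2p\|x\|_2\big)^p.\qquad∎$$

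## B Evidence against Polynomial Time

Let $t=\lceil\log_2d\rceil$. In the *sparse noisy parity problem*, we receive samples $b\in\{\pm1\}^d$. We must decide whether they are uniform, or have mass function $2^{-d}(1+\frac12\prod_{i\in S}b_i)$ for an unknown set $S$ of size $t$.

Parities embed directly in mixtures of discrete product distributions [FOS08]. For Gaussians more care is needed, because the coordinates outside $S$ must be Gaussian in each component.

**Proposition B.1.** *Suppose that a learner for $k\text{-mix}(\mathcal G^d)$, with all variances in $[1/2,1]$, returns an $\alpha$-accurate hypothesis with probability $0.9$. If learning and evaluation take time $(kd/\alpha)^{o(\log(kd/\alpha))}$, then the sparse noisy parity problem can be solved in time $d^{o(\log d)}$.*

*Proof.* Let $g_0=\mathcal N(0,1)$, $g_\pm=\mathcal N(\pm1,3/4)$ and $\lambda=1/16$. The ratio of the densities $\mathcal N(\pm1,1/4)$ and $\mathcal N(0,1/2)$ is at most $\sqrt2e^2<16$. Convolving with $\mathcal N(0,1/2)$ gives
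$$g_0=\lambda g_\pm+(1-\lambda)\bar g_\pm,\qquad\bar g_\pm=\pi_\pm*\mathcal N(0,1/2),$$
where $\pi_\pm$ is a probability density with $\pi_\pm\le2\,\mathcal N(0,1/2)$.

**The reduction.** Put $\nu=\lambda(g_+-g_-)/2$. Replace each bit $b_i$ by an independent draw from the density $g_0+b_i\nu$. Uniform bits become $g_0^{\otimes d}$. A noisy parity becomes
$$f_S=\big(g_0^{\otimes S}+\tfrac12\nu^{\otimes S}\big)\otimes g_0^{\otimes([d]\setminus S)}.$$
The total variation distance between these two densities is $\kappa=\|\nu\|_1^t/4\ge d^{-O(1)}$.

**Few components.** For $\sigma\in\{\pm1\}^t$, let $g_\sigma=\bigotimes_ig_{\sigma_i}$. Then
$$g_0^{\otimes t}+\tfrac12\nu^{\otimes t}=2^{-t}\sum_\sigma\Big(g_0^{\otimes t}+\tfrac12\sigma_1\cdots\sigma_t\,\lambda^tg_\sigma\Big).$$
The negative coefficients are removed by the telescoping identity
$$g_0^{\otimes t}-\lambda^tg_\sigma=\sum_{i=1}^t\lambda^{i-1}(1-\lambda)\;g_{\sigma_1}\otimes\dots\otimes g_{\sigma_{i-1}}\otimes\bar g_{\sigma_i}\otimes g_0^{\otimes(t-i)}.$$
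So $f_S$ is a mixture of $O(t2^t)$ product densities, each with at most one non-Gaussian factor $\bar g_\pm$.

Condition $\pi_\pm$ on $[-2\sqrt d,2\sqrt d]$, which changes it by $e^{-\Omega(d)}$. By Carathéodory's theorem, some measure on this interval with $O(d)$ atoms has the same first $100d$ moments. Convolve both measures with $\mathcal N(0,1/2)$ and expand in Hermite polynomials. Their $L^1$ distance is at most
$$2\sum_{j>100d}\frac{(8d)^{j/2}}{\sqrt{j!}}=e^{-\Omega(d)}.$$
Thus $f_S$ is within $e^{-\Omega(d)}$ of a mixture of $k=O(d^2\log d)$ axis-aligned Gaussians with variances in $[1/2,1]$.

**The test.** Run the learner with this $k$ and with $\alpha=\kappa/10$. It reads $d^{o(\log d)}$ samples, so the approximation changes its success probability by $o(1)$. Then estimate
$$\mathbf E_{g_0^{\otimes d}}\big(1-\widehat f/g_0^{\otimes d}\big)_+$$
to accuracy $\kappa/10$, using $\mathrm{poly}(d)$ evaluations. When the learner succeeds, this expectation is at most $\kappa/10$ in the uniform case and at least $4\kappa/5$ in the parity case. ∎
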